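# The law of large dimension without finite rank: minimax rates for latent coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Whiteley, Gray and Rubin-Delanchy showed that principal component scores from their Latent Metric Space model approximate the Mercer features of the $n$ samples, uniformly and up to an orthogonal transformation, when the kernel has finite rank and the dimension $p$ is much larger than $n$. They suggested replacing finite rank by eigenvalue decay. We determine how far this can go for i.i.d. Gaussian fields and Gaussian noise of known positive variance.

For bounded kernels the minimax error is of order $\min\{1,(n/p)^{1/4}\}$. If the eigenvalues decay like $k^{-1-2\alpha}$, in a sense which also controls the eigenfunctions, it is $(np)^{-\alpha/(2+4\alpha)}$. If the feature map is a $\beta$-Hölder, bi-Lipschitz embedding of a torus of dimension $d\ge2$, which implies this decay with $\alpha=\beta/d$, it is $(n^2p)^{-\alpha/(3+4\alpha)}$. The last two rates are proved for $p/n\to\infty$ and $p=n^{\gamma+o(1)}$ with $\gamma<1+4\alpha$, and the third also needs $\gamma>2\alpha-1/2$. In that range, principal component scores miss the third rate by a power of $n$ on a fixed Matérn kernel, however many components are kept.

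## 1 Introduction

The manifold hypothesis asserts that high-dimensional data lie near a low-dimensional set. Whiteley et al. [2022] explained it with a model in which each feature is a random field evaluated at latent locations $Z_1,\dots,Z_n$. Their Theorem 1 says that a single orthogonal transformation brings every rescaled principal component (PC) score within $\epsilon$ of $\phi(Z_i)$, where $\phi$ is the feature map of the fields' kernel. It asks that $n$ and $p/n$ exceed multiples of $\epsilon^{-2}$.

That theorem assumes finite rank, and its constants depend on the smallest non-zero eigenvalue. This excludes Matérn kernels, and also the Gaussian kernel in the authors' torus example. Their section 3 proposes allowing infinite rank under conditions on eigenvalue decay.

We ask what the best such theorem is when any estimator is allowed. Under the Gaussian model and in the ranges stated in the abstract, the answers are as follows.

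| Assumption | Minimax error | Attained by |
|---|---|---|
| Bounded kernel | $\min\{1,(n/p)^{1/4}\}$ | debiased PCA |
| Spectral decay | $(np)^{-\alpha/(2+4\alpha)}$ | PCA with feature splitting |
| Smooth manifold | $(n^2p)^{-\alpha/(3+4\alpha)}$ | local PCA, then global PCA |

The first line shows that $p/n\to\infty$ is exactly what a rank-free theorem requires. The second answers the question about eigenvalue decay. The third shows that a manifold carries more information than its spectrum. We prove that no estimator which treats the rows of the data in a rotation-equivariant way, as PCA does, can use that information.

## 2 The Latent Metric Space model

### 2.1 Model definition and assumptions

Let $Z_1,\dots,Z_n$ be i.i.d. from a probability measure $\mu$ with full support on a compact metric space $\mathcal Z$. Let $X_1,\dots,X_p$ be i.i.d. centred Gaussian fields on $\mathcal Z$ with continuous covariance $f$. Let $\mathbf E$ have i.i.d. $\mathcal N(0,1)$ entries. These three ingredients are independent, and we observe

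$$\mathbf Y_{ij}=X_j(Z_i)+\sigma\mathbf E_{ij},\qquad i\le n,\ j\le p,$$

with $\sigma>0$ fixed and known. This is the instance in section 5.3 of Whiteley et al. [2022], so our lower bounds also apply to their general model.

Write $\lambda_1\ge\lambda_2\ge\cdots$ and $u_1,u_2,\dots$ for the Mercer eigenvalues and eigenfunctions of $f$. The feature map is $\phi(z)=(\lambda_k^{1/2}u_k(z))_{k\ge1}\in\ell_2$, padded with zeros if the rank is finite. Let $\Phi$ have rows $\phi_i=\phi(Z_i)$, and put $\mathbf K=\Phi\Phi^\top$. Given $Z=(Z_1,\dots,Z_n)$, the columns of $\mathbf Y$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma=\mathbf K+\sigma^2\mathbf I$.

We consider three assumptions, in which $L$ is a sufficiently large constant.

**B1.** $\sup_z f(z,z)\le L$.

**B2.** For a given $\alpha>0$ and all $t>0$,
$$\tau(t):=\sup_z\sum_k\min\{\lambda_k,t\}\,u_k(z)^2\le L\,t^{2\alpha/(1+2\alpha)}.$$

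**B3.** $\mathcal Z=\mathbb R^d/\mathbb Z^d$, and $\mu$ has a density between $1/L$ and $L$. For a given $\beta\ge1$, the derivatives of $\phi$ of order at most $\lceil\beta\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Moreover $\|\phi(z)-\phi(z')\|\ge|z-z'|/L$. In this case we set $\alpha=\beta/d$.

Assumption B2 holds if $\lambda_k=O(k^{-1-2\alpha})$ and the eigenfunctions are uniformly bounded. After enlarging $L$, B3 implies B2 and B2 implies B1 (lemma 7).

### 2.2 Estimators and their error

An estimator is a matrix $\Xi=\Xi(\mathbf Y)$ with rows $\xi_1,\dots,\xi_n\in\mathbb R^n$. Lower-dimensional outputs are padded with zeros. Its error is

$$\mathrm{err}(\Xi)=\inf_Q\max_{i\le n}\|Q\xi_i-\phi_i\|,$$

where $Q$ ranges over linear isometries $\mathbb R^n\to\ell_2$. The error depends only on $\Xi\Xi^\top$ and $\mathbf K$. For PC scores and a finite-rank kernel, it is at most the quantity bounded by Whiteley et al. [2022, Theorem 1].

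For $j=1,2,3$, let $R_j$ be the infimum of those $\epsilon$ for which some estimator satisfies $\mathbb P(\mathrm{err}\le\epsilon)\ge1/2$ under every model obeying B$j$. Our upper bounds in fact hold with probability $1-O(1/n)$.

The constants $c,C$, and those implicit in $\asymp$, depend only on $\sigma,L,\alpha,d,\beta$. All statements are for sufficiently large $n$. *Regime $\gamma$* means a sequence with $n\to\infty$, $p/n\to\infty$ and $\log p/\log n\to\gamma\in[1,\infty)$.

## 3 Uniform recovery without finite rank

**Theorem 1.** *For all $p\ge1$, $R_1\asymp\min\{1,(n/p)^{1/4}\}$.*

**Theorem 2.** *For all $p\ge1$,*
$$R_2\ge c\min\{(np)^{-\alpha/(2+4\alpha)},\,(n/p)^{1/4}\}.$$
*In regime $\gamma<1+4\alpha$, $R_2\asymp(np)^{-\alpha/(2+4\alpha)}$.*

The lower bounds hold even if $f$ and $\mu$ are known. They are proved in section B, and the upper bounds in section C.

### The roles of $p$ and $n$

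A version of the finite-rank theorem whose constants do not involve the spectrum needs $p/n$ of order $\epsilon^{-4}$, rather than $\epsilon^{-2}$. Consistency uniformly over bounded kernels is possible exactly when $p/n\to\infty$.

In contrast, all normalised inner products between samples concentrate once $p/\log n\to\infty$ [Sansford et al., 2025]. Uniform recovery of coordinates therefore needs exponentially more features than uniform recovery of pairwise distances.

When $p\ge n^{1+4\alpha}$, the two theorems give $R_2\asymp(n/p)^{1/4}$, and eigenvalue decay no longer helps.

## 4 Using the geometry of $\mathcal Z$

### 4.1 The minimax rate on a manifold

**Theorem 3.** *For all $p\ge1$,*
$$R_3\ge c\min\{(n^2p)^{-\alpha/(3+4\alpha)},\,(n/p)^{1/4}\},$$
*even if $Z_1,\dots,Z_n$ are revealed. If $d\ge2$, then in regime $\gamma$ with $2\alpha-1/2<\gamma<1+4\alpha$,*
$$R_3\asymp(n^2p)^{-\alpha/(3+4\alpha)},$$
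*and algorithm 1 attains this rate from $\mathbf Y$ alone.*

In this range, hiding the latent variables costs only a constant factor. The condition $\gamma>2\alpha-1/2$ is automatic if $\beta<3d/4$, and in particular for Lipschitz feature maps.

### 4.2 A limit on principal component methods

Call an estimator *spectral* if replacing $\mathbf Y$ by $\mathbf O\mathbf Y$ replaces $\Xi\Xi^\top$ by $\mathbf O\Xi\Xi^\top\mathbf O^\top$, almost everywhere, for each orthogonal $\mathbf O$. The uncentred PC scores of any dimension are spectral. They remain so after each coordinate is rescaled by any function of the sample eigenvalues. The estimator attaining theorem 2 is also spectral.

**Theorem 4.** *Fix any model satisfying B2 with $\lambda_k\ge k^{-1-2\alpha}/L$ for all $k$. In regime $\gamma<1+4\alpha$, any $n$ spectral estimators $\Xi_1,\dots,\Xi_n$ satisfy*
$$\mathbb P\Big(\min_{r\le n}\mathrm{err}(\Xi_r)\le c\,(np)^{-\alpha/(2+4\alpha)}\Big)\le\frac14 .$$

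Taking the minimum allows an oracle to choose the PCA dimension.

**Matérn kernels.** For non-integer $\beta>1$, take $\mu$ uniform on the torus and
$$f(z,z')=\sum_{v\in\mathbb Z^d}(1+|v|^2)^{-\beta-d/2}\cos\big(2\pi v\cdot(z-z')\big).$$
Then $\lambda_k\asymp k^{-1-2\alpha}$. With $\ell=\lfloor\beta\rfloor$, the Hölder condition in B3 follows from
$$\sum_{v\neq0}|v|^{2\ell-2\beta-d}\min\{1,|v|^2|x|^2\}\le C|x|^{2(\beta-\ell)}.$$
The frequencies with $|v|=1$ give the lower bound on distances. So theorem 4 and the upper bound of theorem 3 apply to this one kernel. For $d=3$, $\beta=3/2$ and $p=\lceil n\log n\rceil$, the best spectral estimator has error $n^{-1/4+o(1)}$, while algorithm 1 has error at most $n^{-3/10+o(1)}$.

**Relation to the literature.** Uniform bounds for PCA, including those of Whiteley et al. [2022] and Tong et al. [2023], typically assume low rank and a spectral gap. Sansford et al. [2025] allow infinite rank but study inner products. Lei [2021] bounds the error of infinite-rank graph embeddings, up to orthogonal transformations, under conditions on eigenvalue decay and spacing. We know of no earlier minimax rate for the present error without a rank or gap condition.

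Several of our tools have precedents. Integrating out Gaussian loadings before applying Fano's inequality follows Cai and Zhang [2018]. Fourth-root thresholds also occur in high-dimensional clustering [Even et al., 2024]. Theorem 4 reflects the spiked-matrix transition of Baik et al. [2005]. Peterfreund and Gavish [2021] study eigenvalue shrinkage for embeddings of fixed dimension.

The quantity $\tau(t)/t$ is comparable to a maximal ridge leverage score [Bach, 2013]. Local PCA followed by global alignment appears in Zhang and Zha [2004]. Feng [2023] combines local PCA with feature splitting to estimate the entries of the noise-free data matrix, which is a different target.

## 5 Discussion

### 5.1 The estimator and outline of the proofs

A count of unknowns suggests the exponents. A component of $\phi$ with size $\epsilon$, spread over $m$ directions, contributes information of order at most $pn^2\epsilon^4/m$. Without geometry it involves $nm$ unknown numbers. On a manifold divided into $m$ cells it involves only $m^2$. Equating information with unknowns gives, respectively,
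$$\epsilon^4=\frac{m^2}{np}\qquad\text{and}\qquad\epsilon^4=\frac{m^3}{n^2p}.$$
Theorem 1 corresponds to $m\asymp n$, and theorems 2 and 3 to $\epsilon=m^{-\alpha}$.

To attain these rates, we approximate each $\phi_i$ by a weighted combination of the sample's feature vectors. The weight vectors are short and span a small subspace. Below, $e_i$ is a standard basis vector and $(\cdot)_+$ is the positive part of a number or a symmetric matrix.

**Algorithm 1** (local then global PCA).

**Input:** $\mathbf Y$, a threshold $\delta>0$ and a radius $h\in(0,\infty]$.

1. Take disjoint blocks $\mathbf Y_0,\dots,\mathbf Y_3$ of $p_0=\lfloor p/4\rfloor$ columns. Set $\mathbf G_s=p_0^{-1}\mathbf Y_s\mathbf Y_s^\top-\sigma^2\mathbf I$.
2. Put $\hat\rho_{ij}=((e_i-e_j)^\top\mathbf G_0(e_i-e_j))_+^{1/2}$. Greedily choose a maximal set of centres with pairwise $\hat\rho>h$. Assign each index to a centre within $\hat\rho$-distance $h$. The *patch* of a centre consists of all indices within $\hat\rho$-distance $3h$.
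3. For each patch $S$, restrict $\mathbf G_1,\mathbf G_2$ to $S\times S$. Let the columns of $\mathbf U$ be orthonormal eigenvectors of $\mathbf G_1$ for its eigenvalues above $\delta$. For each $i$ assigned to this patch's centre, put
$$\hat w_i=\mathbf U\big(\mathbf U^\top(\mathbf G_2+\delta\mathbf I)\mathbf U\big)^{-1}\mathbf U^\top\mathbf G_2e_i,\tag{1}$$
extended by zero outside $S$. Use the pseudo-inverse if necessary.
4. Let the columns of $\mathbf V$ be an orthonormal basis for the span of all the $\hat w_i$.

**Output:** $\xi_i=(\mathbf V^\top\mathbf G_3\mathbf V)_+^{1/2}\mathbf V^\top\hat w_i$.

The algorithm runs in polynomial time. For $h=\infty$ there is one patch and the estimator is spectral.

The analysis rests on two lemmas, both conditional on $Z$. Define
$$J_i(w)=\|\phi_i-\Phi^\top w\|^2+\delta\|w\|^2 .$$

**Lemma 5.** *Assume B1. There is a constant $C_1$ with the following property. Suppose $p\ge C_1n$, the index set $S$ is fixed, and $\delta\ge C_1\sqrt{(|S|+\log n)/p}$. Let $r$ count the eigenvalues of the submatrix $\mathbf K_S$ above $\delta/2$. With probability $1-O(n^{-3})$, $\mathbf U$ has at most $r$ columns and the weights (1) satisfy, for all $i\in S$,*
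$$J_i(\hat w_i)\le4\min_{w\in\mathbb R^S}J_i(w)+C\Big(1+\frac1\delta\Big)\frac{r+\log n}{p}.$$

**Lemma 6.** *Assume B2, or assume B1 and set $\alpha=0$. Let $p\ge4n$. Let $w_1,\dots,w_n$ be fixed vectors spanning $s$ dimensions, with $\|w_i\|\le\omega$ and $\|\phi_i-\Phi^\top w_i\|\le\epsilon$. If step 4 and the output formula use these weights, then with probability $1-O(1/n)$,*
$$\mathrm{err}(\Xi)\le C\left[\epsilon+\omega\Big(\frac{s+\log n}{p}\Big)^{1/4}+\frac{n^{1/2-\alpha}+\log^2n}{\sqrt p}\right].$$

### 5.2 Scope of the results

The upper bounds use Gaussianity and knowledge of $\sigma$, and their tuning depends on the parameters of the class. For $p<n^{1+4\alpha}$, we do not determine $R_2$ or $R_3$ outside the ranges in theorems 2 and 3. Theorem 4 concerns spectral outputs used as coordinates. It does not rule out improving PC scores by further nonlinear processing.

## A Supporting results for section 2

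If every $\phi_i$, $i\in S$, lies within $\epsilon$ of a subspace of dimension $j$, the Eckart–Young theorem gives
$$\sum_{l>j}\lambda_l(\mathbf K_S)\le|S|\epsilon^2,\qquad\text{so}\qquad\#\{l:\lambda_l(\mathbf K_S)>\delta/2\}\le j+2|S|\epsilon^2/\delta.\tag{2}$$

We use the matrix Chernoff inequality in the following form [Tropp, 2015, Thm 5.1.1]. Take $n$ i.i.d. positive semidefinite $D\times D$ matrices with mean $\mathbf I$ and norm at most $B$. Their average is $\succeq\mathbf I/2$ except with probability at most $De^{-n/(8B)}$.

Under B3 we cut the torus into $m=M^d$ equal cubes, called *cells*. By Taylor's theorem, on each cell $\phi$ is within $Cm^{-\alpha}$ of an $\ell_2$-valued polynomial of degree less than $\beta$. For a given cell, let the vector $b(z)$ list an $L_2(\mu)$-orthonormal basis of the scalar polynomials of such degree, each extended by zero outside the cell. Scaling and the lower bound on the density give $\|b(z)\|^2\le Cm$.

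**Lemma 7.** *Under B2, for every $j\ge0$,*
$$\sup_z\sum_{k>j}\lambda_ku_k(z)^2\le C(j+1)^{-2\alpha}.\tag{3}$$
*Moreover, B3 implies B2 with a larger $L$.*

*Proof.* Integrate B2 over $\mu$ with $t=\lambda_k>0$. This gives $k\lambda_k\le L\lambda_k^{2\alpha/(1+2\alpha)}$, so $\lambda_k\le(L/k)^{1+2\alpha}$. The left side of (3) is at most $\tau(\lambda_{j+1})$, and (3) follows.

Now assume B3. Fix $z$, take the basis of its cell, and put $g=b(z)^\top b(\cdot)$. Then $\|g\|_{L_2(\mu)}^2\le Cm$, and $\|g\|_{L_1(\mu)}\le C$ by Cauchy–Schwarz. Integration against $g$ evaluates polynomials of degree less than $\beta$ at $z$. Hence $\|\phi(z)-\int g\phi\,d\mu\|\le Cm^{-\alpha}$. With $g_k=\int gu_k\,d\mu$,
$$\sum_k\min\{\lambda_k,t\}u_k(z)^2\le2\sum_k\lambda_k(u_k(z)-g_k)^2+2t\sum_kg_k^2\le C(m^{-2\alpha}+tm).$$
For $t\le1$, choose $m\asymp t^{-1/(1+2\alpha)}$. For $t>1$, use $f(z,z)\le L^2$. ∎

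**Lemma 8.** *Assume B2. Let $t\le1$ satisfy $t^{-1/(1+2\alpha)}\le n/\log^2n$, and put $\delta=nt$. With probability at least $1-1/n$, for all $i,j\le n$,*
$$\lambda_j(\mathbf K)\ge n(\lambda_j-t)/2,\qquad\min_wJ_i(w)\le6\tau(t)+2t.$$

*Proof.* Let a tilde denote truncation to the first $D=\lceil n^{1+1/\alpha}\rceil$ Mercer coordinates, and put $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_D)$. By (3), the discarded part of each $\phi_i$ has squared norm at most $t$.

The matrices $(\Lambda+t\mathbf I)^{-1/2}(\tilde\phi_i\tilde\phi_i^\top+t\mathbf I)(\Lambda+t\mathbf I)^{-1/2}$ have mean $\mathbf I$ and norm at most $1+\tau(t)/t\le Cn/\log^2n$. By matrix Chernoff, with the stated probability,
$$n^{-1}\tilde\Phi^\top\tilde\Phi+t\mathbf I\succeq(\Lambda+t\mathbf I)/2 .$$
Since $\mathbf K\succeq\tilde\Phi\tilde\Phi^\top$, the first claim follows. The ridge regression formula gives
$$\min_w\tilde J_i(w)=\delta\,\tilde\phi_i^\top(\tilde\Phi^\top\tilde\Phi+\delta\mathbf I)^{-1}\tilde\phi_i\le2\tau(t).$$
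The discarded coordinates add at most $2t+2nt\|w\|^2$, so $J_i\le3\tilde J_i+2t$. ∎

## B Proofs of the lower bounds

### B.1 Definitions and preliminaries

*Information.* Suppose that, given a random parameter $\Theta$, the $p$ columns are i.i.d. $\mathcal N(0,\Sigma_0+\mathbf B_\Theta)$, where $\Sigma_0\succeq\sigma^2\mathbf I$ and $\mathbf B_\Theta\succeq0$. Let $\mathbb P$ be the joint law of parameter and data. Let $\mathbb Q$ be the law under which the columns are instead i.i.d. $\mathcal N(0,\Sigma_0)$, independently of $\Theta$.

If $x_l$ are the eigenvalues of $\Sigma_0^{-1/2}\mathbf B_\Theta\Sigma_0^{-1/2}$, the Kullback–Leibler divergence per column is $\frac12\sum_l(x_l-\log(1+x_l))\le\|\mathbf B_\Theta\|_F^2/(4\sigma^4)$. Data processing then gives Fano's inequality: for every event $A$,
$$\mathbb P(A)\le\frac{p\,\mathbb E\|\mathbf B_\Theta\|_F^2/(4\sigma^4)+\log2}{\log(1/\mathbb Q(A))}.\tag{4}$$

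*From coordinates to subspaces.* Put $\mathrm{err}_2=\inf_Q\|\Xi Q^\top-\Phi\|_F$, so that $\mathrm{err}_2\le\sqrt n\,\mathrm{err}$. Let $\hat{\mathbf P}$ and $\mathbf P_J$ project onto the span of $J$ leading eigenvectors of $\Xi\Xi^\top$ and of $\mathbf K$, respectively. Eckart–Young gives $\|(\mathbf I-\hat{\mathbf P})\Xi\|_F\le\|(\mathbf I-\mathbf P_J)\Xi\|_F$. Two uses of the triangle inequality yield
$$\|(\mathbf I-\hat{\mathbf P})\Phi\|_F\le2\,\mathrm{err}_2+\Big(\sum_{j>J}\lambda_j(\mathbf K)\Big)^{1/2}.\tag{5}$$
The same holds for any subset of the rows.

*Random signs.* Let $\Theta$ be an $N\times r$ matrix of independent uniform signs, and $\mathbf P$ a fixed projection of rank at most $N/2$. Then $\|(\mathbf I-\mathbf P)\Theta\|_F^2$ is a quadratic form with mean at least $Nr/2$. Its matrix has operator norm $1$ and squared Frobenius norm at most $Nr$. The Hanson–Wright inequality [Vershynin, 2018, Thm 6.2.1] gives
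$$\mathbb P\big(\|(\mathbf I-\mathbf P)\Theta\|_F^2\le Nr/4\big)\le2e^{-cNr}.\tag{6}$$

### B.2 Lower bounds in theorems 1 and 2

Let $1\le m\le n/2$, let $\mu$ be uniform on $\mathcal Z=\{-1,1\}^m$, and let $\phi(z)=\epsilon z/\sqrt m$. Then $\Phi=\epsilon\Theta/\sqrt m$, where $\Theta$ has rows $Z_i$, and
$$\mathbb E\|\mathbf K\|_F^2=\epsilon^4\big(n+n(n-1)/m\big)\le2\epsilon^4n^2/m.$$

If $\mathrm{err}\le\epsilon/4$, then (5) with $J=m$ gives $\|(\mathbf I-\hat{\mathbf P})\Theta\|_F^2\le nm/4$. Take $\Sigma_0=\sigma^2\mathbf I$. Under $\mathbb Q$ the projection $\hat{\mathbf P}$ is independent of $\Theta$, so by (6) this event has probability at most $2e^{-cnm}$. By (4),
$$\mathbb P(\mathrm{err}\le\epsilon/4)\le1/4\qquad\text{whenever}\qquad\epsilon\le c\,(m^2/(np))^{1/4}.$$

For theorem 1, take $m=\lfloor n/2\rfloor$ and $\epsilon=c\min\{1,(n/p)^{1/4}\}$ with $c$ small. Then $f(z,z)=\epsilon^2\le1$.

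For theorem 2, take $m=\lfloor\min\{n/2,(np)^{1/(2+4\alpha)}\}\rfloor$ and $\epsilon=c(m^2/(np))^{1/4}$, so that $\epsilon\le m^{-\alpha}$. Assumption B2 holds because
$$\tau(t)=\min\{\epsilon^2,mt\}\le(\epsilon^2m^{2\alpha})^{1/(1+2\alpha)}\,t^{2\alpha/(1+2\alpha)}.\qquad∎$$

### B.3 Lower bound in theorem 3

Let $\mu$ be uniform, and let $\phi_0$ be the standard embedding of the torus in $\mathbb R^{2d}$. Let $m=M^d$ be the largest $d$th power not exceeding $\min\{c_0n,(n^2p)^{1/(3+4\alpha)}\}$, with $c_0$ small. Put $r=\lfloor m/8\rfloor$.

Fix a smooth bump with values in $[0,1]$, supported inside the unit cube and equal to one on the central cube of side $1/2$. Call that central cube its *plateau*. Let $\psi_a$ be the bump rescaled to cell $a$. For an $m\times r$ sign matrix $\Theta$ with rows $\Theta_a$, define
$$\phi_\Theta(z)=\Big(\phi_0(z),\ \frac{\epsilon}{\sqrt r}\sum_a\psi_a(z)\Theta_a\Big),\qquad\epsilon=c\Big(\frac{m^3}{n^2p}\Big)^{1/4}\le M^{-\beta}.$$
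The bumps have disjoint supports, so the second component has Hölder norm at most $C\epsilon M^\beta\le C$. The first component gives the lower bound on distances. The kernel $\langle\phi_\Theta(z),\phi_\Theta(z')\rangle$ therefore satisfies B3, since its Mercer map differs from $\phi_\Theta$ by a linear isometry. Give $\Theta$ the uniform prior.

Let $n_a$ count the samples in cell $a$. Then $\mathbb E\sum_an_a^2\le2n^2/m$. For small $c_0$, each plateau is empty with probability at most $1/40$. By Markov's inequality, with probability at least $9/10$, at least half of the plateaus are occupied and $\sum_an_a^2\le40n^2/m$. Condition on such a $Z$, and reveal it to the estimator.

Let $\Sigma_0$ be $\sigma^2\mathbf I$ plus the Gram matrix of the $\phi_0(Z_i)$. Let $\mathbf B_\Theta$ be the Gram matrix of the second components. Then
$$\mathbb E\|\mathbf B_\Theta\|_F^2\le\epsilon^4\Big(\sum_an_a^2+n^2/r\Big)\le C\epsilon^4n^2/m.$$

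Keep one sample from each of the $N\ge m/2$ occupied plateaus, and let $\Theta'$ contain the corresponding rows of $\Theta$. The retained feature matrix has rank at most $J=r+2d\le N/2$. If $\mathrm{err}\le\epsilon/4$, then (5) for these rows gives $\|(\mathbf I-\hat{\mathbf P})\Theta'\|_F^2\le Nr/4$.

By (6) and (4), this has conditional probability at most $Cp\epsilon^4n^2/m^3+C/m^2$, which is below $1/4$ for small $c$. Thus $\mathbb P(\mathrm{err}\le\epsilon/4)\le1/4+1/10$ on average over $\Theta$, and hence for some $\Theta$. ∎

### B.4 Proof of theorem 4

Put $m=\lceil A(np)^{1/(2+4\alpha)}\rceil$, where the constant $A$ will be large. Since $\gamma<1+4\alpha$, the ratio $m/n$ is polynomially small. Write $\mathbf K=\mathbf K'+\mathbf K''$, where $\mathbf K'$ consists of the $m$ leading spectral components. Set $T=\mathrm{tr}\,\mathbf K''$ and $a=\|\mathbf K''\|$.

By (2) and (3),
$$a\le\frac2m\sum_{j>\lfloor m/2\rfloor}\lambda_j(\mathbf K)\le Cnm^{-1-2\alpha},\qquad\sum_{j>\lfloor n/4\rfloor}\lambda_j(\mathbf K)\le Cn^{1-2\alpha}.$$
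Apply lemma 8 with $t=(2m)^{-1-2\alpha}/(2L)$. With probability at least $1-1/n$,
$$T\ge m\lambda_{2m}(\mathbf K)\ge cnm^{-2\alpha}.$$
Condition on such a $Z$.

Let $\mathbf O$ be an independent Haar-distributed rotation fixing the $m$ leading eigenvectors of $\mathbf K$. For a spectral estimator, $\mathrm{err}_2$ is unchanged when $(\mathbf Y,\Phi)$ is replaced by $(\mathbf O\mathbf Y,\mathbf O\Phi)$. We apply (4) to this rotated experiment, with parameter $\mathbf O$, $\Sigma_0=\mathbf K'+\sigma^2\mathbf I$ and $\mathbf B_{\mathbf O}=\mathbf O\mathbf K''\mathbf O^\top$. Note that $\|\mathbf B_{\mathbf O}\|_F^2\le aT$.

Suppose $\mathrm{err}_2\le\sqrt T/8$. Since $n^{1-2\alpha}=o(T)$, (5) with $J=\lfloor n/4\rfloor$ gives $\|(\mathbf I-\hat{\mathbf P})\mathbf O(\mathbf K'')^{1/2}\|_F\le\sqrt T/2$. Therefore
$$\|\hat{\mathbf P}\mathbf O(\mathbf K'')^{1/2}\|_F^2\ge3T/4.\tag{7}$$

For a fixed projection $\mathbf P$ of rank $J$, put $g(\mathbf O)=\|\mathbf P\mathbf O(\mathbf K'')^{1/2}\|_F$. This function is $\sqrt a$-Lipschitz in Frobenius norm, and $\mathbb Eg^2\le TJ/(n-m)\le T/3$. Concentration on $SO(n-m)$ gives $\mathbb P(g\ge\mathbb Eg+x)\le e^{-cnx^2/a}$ [Meckes, 2019, Thm 5.17].

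Hence the $\mathbb Q$-probability that (7) holds for one of the $n$ estimators is at most $ne^{-cnT/a}$. Using $T\ge a$, (4) bounds its $\mathbb P$-probability by
$$Cpa^2/n+C/n\le CA^{-2-4\alpha}+C/n.$$
This is at most $1/8$ for large $A$. Finally, $\mathrm{err}\le cm^{-\alpha}$ implies $\mathrm{err}_2\le\sqrt T/8$ when $c$ is small. ∎

## C Proofs of the upper bounds

### C.1 Definitions and preliminaries

Let $p\ge4n$, and let $\mathbf A,\mathbf B$ be fixed matrices with $n$ rows and with $a,b\le n$ columns. Given $Z$, with probability at least $1-n^{-4}$,
$$\|\mathbf A^\top(\mathbf G_s-\mathbf K)\mathbf B\|\le C\|\Sigma^{1/2}\mathbf A\|\,\|\Sigma^{1/2}\mathbf B\|\sqrt{\frac{a+b+\log n}{p}}.\tag{8}$$
Indeed, for fixed unit vectors the bilinear form is an average of $p_0$ independent centred products of Gaussians. Bernstein's inequality and a union bound over $1/4$-nets, of sizes at most $9^a$ and $9^b$, give (8). The linear term in Bernstein's inequality is absorbed because $a+b+\log n\le Cp_0$.

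### C.2 Proofs of the theorems

*Theorem 1.* If $p<4n$, output zero. Otherwise apply lemma 6 with $w_i=e_i$, $\epsilon=0$, $\omega=1$, $s=n$ and $\alpha=0$. The resulting estimator is $(\mathbf G_3)_+^{1/2}$. ∎

*Theorem 2.* Run algorithm 1 with $h=\infty$ and $\delta=C_1\sqrt{2n/p}$. Put $m=(np)^{1/(2+4\alpha)}$ and $\epsilon=m^{-\alpha}$. Then $\delta/n\asymp m^{-1-2\alpha}$ and $\epsilon^2=m/\sqrt{np}$. Both $m$ and $n/m$ grow polynomially in $n$.

Lemma 8 gives $\min J_i\le C\epsilon^2$, and (2) and (3) give $r\le Cm$. By lemma 5,
$$J_i(\hat w_i)\le C\epsilon^2+Cm/(\delta p)\le C\epsilon^2.$$

Given $Z$, the weights are independent of $\mathbf G_3$. So lemma 6 applies with $\omega^2\le C\epsilon^2/\delta$ and $s\le n$, and its second term is $O(\epsilon)$. Its third term is also $O(\epsilon)$, because $n^{-\alpha}\le\epsilon$ and $\epsilon^2\ge m/p$. ∎

*Theorem 3.* Put
$$M=\lceil(n^2p)^{1/(3d+4\beta)}\rceil,\qquad m=M^d,\qquad\nu=n/m,\qquad\epsilon=m^{-\alpha}.$$
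Then $\nu\epsilon^2\asymp\sqrt{m/p}$. The assumption on $\gamma$ says that $\log m/\log n$ converges to a point of $(1/2,1)$. In particular, $\nu$ and $m/\nu$ grow polynomially. Run algorithm 1 with $h=\nu^{-1/d}$ and $\delta=C_2\sqrt{m/p}$, where $C_2$ is chosen below.

*Good weights exist.* By the scalar and matrix Chernoff inequalities, with probability $1-O(1/n)$ every cell contains at most $2L\nu$ samples and satisfies $\mathbf D:=\sum_jb(Z_j)b(Z_j)^\top\succeq n\mathbf I/2$. Using the cell of $Z_i$, define
$$w^*_{ij}=b(Z_i)^\top\mathbf D^{-1}b(Z_j).$$
The vector $w_i^*$ is supported on that cell and reproduces polynomials of degree less than $\beta$ at $Z_i$. Also $\|w_i^*\|^2=b(Z_i)^\top\mathbf D^{-1}b(Z_i)\le C/\nu$, so $\|w_i^*\|_1\le C$. Taylor approximation gives
$$J_i(w_i^*)\le C\epsilon^2+C\delta/\nu\le C\epsilon^2.\tag{9}$$

*Patches.* Apply (8) with $\mathbf A=\mathbf B=e_i-e_j$. With probability $1-O(n^{-2})$, for all $i,j$,
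$$\big|\hat\rho_{ij}-\|\phi_i-\phi_j\|\big|\le C(\log n/p)^{1/4}\le h/2.$$
The last inequality holds because $d\ge2$ gives $h\ge\nu^{-1/2}$, and $\nu/\sqrt n$ is polynomially small.

Since $1/M=o(h)$, the image of a cell under $\phi$ has diameter at most $h$. By the triangle inequality, the patch used for $i$ contains every sample in the cell of $Z_i$. It therefore supports $w_i^*$.

The centres are $ch$-separated on the torus, so there are at most $Ch^{-d}=C\nu$ of them. By B3, each patch lies in a latent ball of radius $Ch$. It meets at most $C(hM)^d=Cm/\nu$ cells, and so contains at most $Cm$ samples. These bounds do not involve $\delta$. We can thus choose $C_2$ so that lemma 5 applies to every patch.

*Estimated weights.* The Taylor coefficients on the cells meeting a patch span at most $Cm/\nu$ dimensions. By (2), the patch has
$$r\le Cm/\nu+Cm\epsilon^2/\delta\le Cm/\nu.$$
Given $Z$, the patches are independent of $\mathbf G_1,\mathbf G_2$. Lemma 5, (9) and a union bound over patches give, for all $i$,
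$$J_i(\hat w_i)\le C\epsilon^2+\frac{Cm}{\nu\delta p}\le C\epsilon^2 .$$
Consequently $\|\hat w_i\|^2\le C/\nu$, and the weights span at most $C\nu\cdot m/\nu=Cm$ dimensions.

*Conclusion.* Apply lemma 6, conditionally on the weights. Its second term is at most $C\nu^{-1/2}(m/p)^{1/4}\le C\epsilon$. Its third term is $O(\epsilon)$, because $n^{-\alpha}\le\epsilon$ and $\epsilon^2\asymp m^{3/2}/(n\sqrt p)\ge n^{-1/4}p^{-1/2}$. ∎

### C.3 Matrix estimates

*Proof of lemma 5.* Restrict all matrices to $S$. Put $\mathbf K_\delta=\mathbf K+\delta\mathbf I$ and $\kappa=1+\sigma^2/\delta$, so that $\Sigma\preceq\kappa\mathbf K_\delta$. Apply (8) with $\mathbf A=\mathbf B=\mathbf K_\delta^{-1/2}$. For large $C_1$,
$$\tfrac34\mathbf K_\delta\preceq\mathbf G_s+\delta\mathbf I\preceq\tfrac54\mathbf K_\delta,\qquad s=1,2.\tag{10}$$
If $\lambda_j(\mathbf G_1)>\delta$, then (10) gives $\lambda_j(\mathbf K)>3\delta/5$. Hence $\mathbf U$ has at most $r$ columns.

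If $\mathbf U^\top v=0$, then (10) gives $\|\Phi^\top v\|^2=v^\top\mathbf Kv\le2\delta\|v\|^2$. Applying this to $v=w-\mathbf U\mathbf U^\top w$ shows that $J_i(\mathbf U\mathbf U^\top w)\le4J_i(w)$ for every $w$.

Let $w_i$ minimise $J_i$ over the span of $\mathbf U$. Then
$$J_i(w_i)\le4\min_wJ_i(w)\le4J_i(e_i)=4\delta,$$
so $\|w_i\|\le2$. Also $J_i(w_i)\le J_i(0)\le L$. Together these give $\|\Sigma^{1/2}(e_i-w_i)\|^2\le L+9\sigma^2$.

Put $\mathbf B=\mathbf U(\mathbf U^\top\mathbf K_\delta\mathbf U)^{-1/2}$ and $\mathbf M=\mathbf B^\top(\mathbf G_2+\delta\mathbf I)\mathbf B$. By (10), $\mathbf M\succeq\frac34\mathbf I$. The normal equations $\mathbf B^\top(\mathbf K_\delta w_i-\mathbf Ke_i)=0$ and (1) give
$$\hat w_i-w_i=\mathbf B\mathbf M^{-1}\mathbf B^\top(\mathbf G_2-\mathbf K)(e_i-w_i).$$
Since $\mathbf B^\top\mathbf K_\delta\mathbf B=\mathbf I$,
$$J_i(\hat w_i)-J_i(w_i)=\|\mathbf K_\delta^{1/2}(\hat w_i-w_i)\|^2\le2\|\mathbf B^\top(\mathbf G_2-\mathbf K)(e_i-w_i)\|^2.$$
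Now $\mathbf B$ and $w_i$ are independent of $\mathbf G_2$, and $\|\Sigma^{1/2}\mathbf B\|^2\le\kappa$. By (8) and a union bound over $i$, the right side is at most $C\kappa(r+\log n)/p$. ∎

*Proof of lemma 6.* For two $n$-tuples in Hilbert spaces, consider the maximal distance between corresponding points, and take its infimum over linear isometric embeddings of their spans in $\ell_2$. This quantity vanishes for tuples with equal Gram matrices. It satisfies the triangle inequality, because isometries between finite-dimensional subspaces extend to $\ell_2$. For $(\xi_i)$ and $(\phi_i)$ it equals $\mathrm{err}(\Xi)$.

Let $H$ be the span of the $\phi_i$, so $\dim H\le n\le p_0$. In distribution,
$$p_0^{-1/2}\mathbf Y_3^\top\mathbf V=\Gamma\Phi^\top\mathbf V+\sigma\mathbf N,$$
where $\Gamma:H\to\mathbb R^{p_0}$ and $\mathbf N\in\mathbb R^{p_0\times s}$ are independent with i.i.d. $\mathcal N(0,1/p_0)$ entries.

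*Removing the noise.* Let $\mathbf P$ be a rank-$s$ projection, depending only on $\Gamma$, whose range contains that of $\Gamma\Phi^\top\mathbf V$. Put $\mathbf F=\Gamma\Phi^\top\mathbf V+\sigma\mathbf P\mathbf N$ and $\theta=\sqrt{(s+\log n)/p}\le1$. Then
$$\mathbf V^\top\mathbf G_3\mathbf V-\mathbf F^\top\mathbf F=\sigma^2(\mathbf N^\top\mathbf N-\mathbf I-\mathbf N^\top\mathbf P\mathbf N).$$
With probability $1-O(1/n)$, both $\|\mathbf N^\top\mathbf N-\mathbf I\|$ and $\|\mathbf P\mathbf N\|$ are at most $C\theta$ [Vershynin, 2018, Thms 4.4.5 and 4.6.1].

Taking the positive part of $\mathbf V^\top\mathbf G_3\mathbf V$ at most doubles its distance from $\mathbf F^\top\mathbf F$. For positive semidefinite matrices, $\|\mathbf A^{1/2}-\mathbf B^{1/2}\|\le\|\mathbf A-\mathbf B\|^{1/2}$ [Bhatia, 1997, Thm X.1.1]. So $\xi_i$ is within $C\omega\sqrt\theta$ of $(\mathbf F^\top\mathbf F)^{1/2}\mathbf V^\top w_i$. The latter vectors have the same Gram matrix as the $\mathbf F\mathbf V^\top w_i$, and
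$$\|\mathbf F\mathbf V^\top w_i-\Gamma\phi_i\|\le C\omega\theta+\|\Gamma\|\epsilon.\tag{11}$$

*Removing the randomness of the fields.* Let $\ell_*=\lceil\log_2n\rceil$. For $0\le\ell<\ell_*$, let $H_\ell$ be the projection onto $H$ of the span of the first $2^\ell-1$ Mercer coordinate vectors. Set $H_{\ell_*}=H$. These spaces are nested, and $\dim H_\ell\le2^\ell$. By (3), or by B1 when $\alpha=0$, each $\phi_i$ is within $C2^{-\ell\alpha}$ of $H_\ell$.

Choose an orthonormal basis of $H$ adapted to these spaces, and take the QR decomposition $\Gamma=\mathbf Q\mathbf R$. By Bartlett's decomposition [Muirhead, 1982, Thm 3.2.14], the entries of $\sqrt{p_0}\,\mathbf R$ above the diagonal are independent standard normals, and its $j$th diagonal entry has law $\chi_{p_0-j+1}$.

Apply the norm bound for matrices with independent centred sub-Gaussian entries to the strictly triangular part, and Gaussian concentration to the diagonal. Note that $\sqrt{p_0}-\sqrt{p_0-j+1}\le\sqrt j$. With probability $1-O(1/n)$, for all $\ell\le\ell_*$,
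$$\|(\mathbf R-\mathbf I)|_{H_\ell}\|\le C\sqrt{(2^\ell+\log n)/p}.$$
In particular, $\|\Gamma\|=\|\mathbf R\|\le C$.

Decompose $\phi_i$ into its components in the spaces $H_{\ell+1}\ominus H_\ell$. The $\ell$th component has norm at most $C2^{-\ell\alpha}$, so
$$\|\mathbf R\phi_i-\phi_i\|\le C\sum_{\ell<\ell_*}2^{-\ell\alpha}\sqrt{\frac{2^\ell+\log n}{p}}\le C\,\frac{n^{1/2-\alpha}+\log^2n}{\sqrt p}.$$
The tuples $(\Gamma\phi_i)$ and $(\mathbf R\phi_i)$ have the same Gram matrix. Combining this with (11) completes the proof. ∎
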